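# RANDOMIZED SQUARE-ROOT NATURAL GRADIENT FITS FULL-RANK TARGETS WITH NARROW DEEP LINEAR NETWORKS IN TIME POLYNOMIAL IN DEPTH

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

From standard Gaussian initialization, gradient descent needs time exponential in the depth $d$ to train a narrow linear network. Square-root natural gradient descent ($\sqrt{\text{NGD}}$) was proposed as a remedy for vanishing and exploding updates, on the basis of solutions whose singular vectors are aligned with the target. We prove global convergence without alignment or balance. We assume whitened inputs, a full-rank target, and hidden layers at least as wide as the input and output.

Fix the target and a bound on the initial weights. The $\sqrt{\text{NGD}}$ flow, given exponentially small random layer-wise updates whenever it stalls, enters exponential convergence to zero loss within time $\tilde O(d^{5/2})$. A discrete version does so within $O(d^2)$ passes through the layers. It uses implicit steps with random learning rates, and a function-preserving rebalancing if the weights exceed a threshold. Both results hold with high probability from every such initialization. The exponent is sharp: at fixed width and Gaussian initialization, every weaker fractional correction needs exponential time, and every stronger one begins with an exponentially large update.

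## 1 INTRODUCTION

A long product of small random matrices has singular values spread over exponentially many scales. In a deep narrow network this produces vanishing gradients and long plateaus, even with linear activations. Shamir (2019) proved that gradient descent then needs exponentially many steps at width one. Hu et al. (2020) showed that Gaussian initialization requires a width nearly linear in depth, which nearly matches the sufficient width of Du & Hu (2019).

Guarantees for narrower networks rely on special starting points. These include orthogonal or identity-like weights (Bartlett et al., 2018; Wu et al., 2019; Hu et al., 2020; Shin, 2022), nearly balanced weights with loss already below every saddle (Arora et al., 2019), and suitably imbalanced weights (Min et al., 2023). From arbitrary weights, gradient flow converges to a critical point (Bah et al., 2022). That point can be a saddle without negative curvature (Kawaguchi, 2016), where the escape guarantees for perturbed gradient descent (Jin et al., 2017) do not apply.

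Curvature correction offers another route. Natural gradient descent (Amari, 1998) linearizes the dynamics of the input-output map (Bernacchia et al., 2018), but its weight updates explode where gradients vanish. Huh (2020) therefore proposed preconditioning by the inverse square root of the Gauss–Newton matrix, or of its diagonal blocks. For aligned and balanced weights, he showed that $\sqrt{\text{NGD}}$ gives a network of any depth an effective depth below two. Chang et al. (2026) proved local linear convergence of the same update near regular solutions. Random weights are neither aligned nor balanced, and they are far from a solution. Does the square-root correction remove the exponential cost of depth there?

**Contributions** The results assume whitened inputs, a full-rank target, and hidden widths at least the larger of the input and output dimensions.

1. The $\sqrt{\text{NGD}}$ flow decreases the loss at least as fast as gradient flow on a balanced two-layer network with the same map. The comparison loses only a factor of order $\sqrt d$ times the size of the initial weights.
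2. Near any saddle, however degenerate, layer-restricted $\sqrt{\text{NGD}}$ updates with random learning rates restore the missing rank without increasing the loss.
3. If such updates, of exponentially small size, are applied when the flow stalls, it reaches any accuracy in time polynomial in depth (Theorem 1).
4. Used alone, with a rebalancing safeguard, these updates form a discrete algorithm. Its iteration count is polynomial in depth, dimension, weight size, and the inverses of the learning rate and the target's spectral gap (Theorem 2).
5. From Gaussian initialization at fixed width, no other exponent gives both polynomial training time and polynomially bounded updates (Theorem 3).

## 2 SETUP AND NOTATIONS

The network has depth $d\ge2$, weights $\boldsymbol w=(w_1,\dots,w_d)$ and map $W=w_d\cdots w_1\in\mathbb R^{n'\times n}$. We take $n\le n'$, with all hidden widths at least $n'$. The case $n>n'$ follows by transposition, which reverses the order of the layers. We write $\|\cdot\|$ for the operator norm and $|\cdot|$ for the Euclidean or Frobenius norm. With whitened inputs, the loss up to a constant is

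$$L=\tfrac12|\Delta|^2,\qquad \Delta=W-W_*.$$

The singular values $s_1,\dots,s_n$ of the target $W_*$ lie in $[\gamma,1]$, and any two of the $s_j^2$ are either equal or at least $\gamma$ apart. After rescaling, every full-rank target has such a *spectral gap* $\gamma>0$. The initial weights are arbitrary, and we put

$$m=\max\{2,\ \sqrt n,\ |w_1(0)|,\dots,|w_d(0)|\}.$$

No update considered below increases the loss. Hence, at all times,

$$|\Delta|\le 2m^d,\qquad \|W\|\le3m^d.\tag{1}$$

**Gradient and Hessian$_+$** Let $A_i=w_d\cdots w_{i+1}$ and $B_i=w_{i-1}\cdots w_1$, with empty products equal to the identity. The Jacobian of $W$ is $J\boldsymbol v=\sum_iJ_iv_i$, where $J_iv_i=A_iv_iB_i$. The gradient is $\boldsymbol g=J^\top\Delta$ and the Gauss–Newton matrix is $\boldsymbol H_+=J^\top J$. Set

$$K=JJ^\top=\sum_iK_i,\qquad K_i=J_iJ_i^\top,\qquad a_i=(A_iA_i^\top)^{1/2},\qquad b_i=(B_i^\top B_i)^{1/2},$$

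so that $K_i^{1/2}Z=a_iZb_i$. The fractional flow with exponent $q\in[1,\infty]$ is

$$\dot{\boldsymbol w}=-\boldsymbol H_+^{-1/q}\boldsymbol g=-J^\top K^{-1/q}\Delta,\tag{2}$$

with pseudo-inverses where needed. It is natural gradient flow for $q=1$, $\sqrt{\text{NGD}}$ for $q=2$, and gradient flow for $q=\infty$.

**The flow and its conservation law** For $q=2$, the velocity (2) satisfies

$$J\dot{\boldsymbol w}=-K^{1/2}\Delta,\qquad |\dot{\boldsymbol w}|\le|\Delta|,\qquad w_{i+1}^\top\dot w_{i+1}=\dot w_iw_i^\top .\tag{3}$$

Where $J$ is onto, it is the only velocity that does so, because it is the minimum-norm solution of the first equation and has norm $|\Delta|$. Elsewhere (2) can be discontinuous. We therefore call any absolutely continuous curve satisfying (3) almost everywhere a $\sqrt{\text{NGD}}$ flow.

The allowed velocities form nonempty compact convex sets with closed graph, and the speed is bounded by (1). Solutions thus exist for all time (Aubin & Cellina, 1984). Our results cover every choice of solution that does not depend on future random draws. By the last equation in (3), the flow conserves the imbalances

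$$C_i=w_{i+1}^\top w_{i+1}-w_iw_i^\top,$$

as observed by Huh (2020).

**Layer-restricted updates** Take polar decompositions $A_i=a_iU_i$ and $B_i=U_i'b_i$, where $U_i$ has orthonormal rows and $U_i'$ has orthonormal columns. When $A_i$ and $B_i$ have full rank, the block-diagonal $\sqrt{\text{NGD}}$ direction of layer $i$ is $-U_i^\top\Delta U_i'^\top$. Otherwise we use the same formula with any choice of polar factors, such as those returned by an SVD. The implicit Euler step with learning rate $\eta_i$ is

$$w_i^+=w_i-\eta_i\,U_i^\top\Delta^+U_i'^\top,\qquad \Delta^+=(I+\eta_iK_i^{1/2})^{-1}\Delta.\tag{4}$$

Since $W$ is linear in $w_i$, the new residual is exactly $\Delta^+$. The step has norm at most $\eta_i|\Delta|$. In the eigenbases of $a_i$ and $b_i$, the inverse in (4) is an entrywise division.

A *pass* applies (4) to $i=1,\dots,d$ in turn, always using the current weights. Each $\eta_i$ is drawn independently and uniformly from $[\eta,2\eta]$, after the polar factors are chosen, with $0<\eta\le1$. A *round* consists of two passes, and its *midpoint* is the map between them. A round costs $O(d)$ matrix products and SVDs.

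## 3 LEARNING DYNAMICS

We first bound the weights (Section 3.1), then compare the map dynamics with those of a two-layer network (Section 3.2). Section 3.3 shows how layer-restricted updates pass saddles.

### 3.1 PARAMETER DYNAMICS

The conservation law is known to bound the weights in terms of the map (Bah et al., 2022). We need a bound with explicit dependence on depth.

**Lemma 1** *If $\|C_i\|\le c$ for all $i$, then $\|w_i\|^2\le\|W\|^{2/d}+2(d-1)c$ for all $i$.*

*Proof.* Let $z_1$ be a top right singular vector of $w_1$. Put $z_{i+1}=w_iz_i$ and $\rho_i=|z_{i+1}|^2/|z_i|^2$. Cauchy–Schwarz gives $|w_i^\top z_{i+1}|\ge|z_{i+1}|^2/|z_i|$, so

$$|z_{i+2}|^2\ge|w_i^\top z_{i+1}|^2-c|z_{i+1}|^2\ge(\rho_i-c)|z_{i+1}|^2.$$

If $\|w_1\|^2>(d-1)c$, induction shows that every $\rho_i$ is at least $\|w_1\|^2-(d-1)c$. Their product is at most $\|W\|^2$. Thus in all cases $\|w_1\|^2\le\|W\|^{2/d}+(d-1)c$. Finally, $\|w_{i+1}\|^2\le\|w_i\|^2+c$. ∎

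### 3.2 MAP DYNAMICS

For an SVD $W=\sum_{j=1}^n\sigma_jy_jx_j^\top$, define

$$\mathcal D(W)=\sum_j\min(\sigma_j,1)\left(|\Delta^\top y_j|^2+|\Delta x_j|^2\right).$$

**Effective depth** Suppose $\|w_1\|,\|w_d\|\le M$. Then $WW^\top\preceq M^2a_1^2$ and $W^\top W\preceq M^2b_d^2$. The square root is operator monotone, so

$$a_1\succeq (WW^\top)^{1/2}/M,\qquad b_d\succeq (W^\top W)^{1/2}/M.\tag{5}$$

For the same reason, $K^{1/2}$ dominates both $K_1^{1/2}$ and $K_d^{1/2}$. Along the flow, therefore,

$$-\dot L=\langle\Delta,K^{1/2}\Delta\rangle\ \ge\ \frac1{2M}\sum_j\sigma_j\left(|\Delta^\top y_j|^2+|\Delta x_j|^2\right)\ \ge\ \frac{\mathcal D(W)}{2M}.\tag{6}$$

The sum is exactly the squared gradient norm of a balanced two-layer network with map $W$. By (1) and Lemma 1, we can take $M=2\sqrt d\,m$. This extends the comparison with depth two to unaligned and unbalanced weights.

**Plateau levels** The quantity $\mathcal D$ is small only when the loss is close to one of the classical critical values (Baldi & Hornik, 1989),

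$$\mathcal V=\Big\{\tfrac12\sum_{j\in I}s_j^2:\ I\subseteq\{1,\dots,n\}\Big\}.$$

**Lemma 2** *Every $W$ has a level $v(W)\in\mathcal V$ with $|L-v(W)|\le15\gamma^{-3}\mathcal D(W)$.* (See S.I.1.)

The loss thus approaches and leaves each level at an exponential rate. This does not show that it crosses the level, which is the purpose of the layer-restricted updates.

### 3.3 EFFECT OF LAYER-RESTRICTED UPDATES

**Descent** Expanding $\Delta=\Delta^++\eta_iK_i^{1/2}\Delta^+$ gives

$$L-L^+=\eta_i\langle\Delta^+,a_i\Delta^+b_i\rangle+\tfrac12|W^+-W|^2.\tag{7}$$

Also $L-L^+\ge\frac12\langle\Delta,\phi(\eta_iK_i^{1/2})\Delta\rangle$, where $\phi(x)=x/(1+x)$ is operator monotone and satisfies $\phi(x)\ge\frac12\min(x,1)$.

Consider a round during which all $\|w_i\|\le M$, with $M\ge2$. Let $u$ be its total loss decrease and $W_{\rm mid}$ its midpoint. Apply (7) to the last step before the midpoint, and the bound involving $\phi$ to the first step after it. By (5), these steps control the two halves of $\mathcal D$, and

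$$u\ge\frac{\eta}{4M}\,\mathcal D(W_{\rm mid}).\tag{8}$$

**Weight growth** Put $\tilde w=U_iw_iU_i'$, so that $W=a_i\tilde wb_i$. The step changes only this block of $w_i$, replacing it by

$$\tilde w^+=\tilde w-\eta_i\Delta^+=(I+\eta_iK_i^{1/2})^{-1}(\tilde w+\eta_iW_*).\tag{9}$$

Hence $|w_i^+|\le|w_i|+2\eta\sqrt n$, even if the residual is exponentially large.

**Restoring rank** In (9), the residual reaches each layer without attenuation. Near a saddle, $\tilde w$ is nonsingular on the learned modes and the residual is nonsingular on the remaining modes. A random combination of the two therefore has full rank. After a pass, the last layer receives features of full rank and can lower the loss. To make this quantitative, set

$$\Theta=\frac{16\,nd\,M^d}{\eta\gamma},\qquad\delta=\Theta^{-5nd}.\tag{10}$$

**Lemma 3** *Let $M\ge2$. Suppose a round starts with $L\ge\gamma^2/4$, and all $\|w_i\|\le M$ throughout it for every draw of the learning rates. Then it decreases the loss by at least $\delta$ with probability at least $1/2$.* (See S.I.2.)

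The gain $\delta$ is exponentially small. Because of Lemma 2, only $\log(1/\delta)$ enters the training time.

## 4 TRAINING TIME

Below, $C$ is a sufficiently large absolute constant, and $\Theta,\delta$ are given by (10).

**Full $\sqrt{\text{NGD}}$** The flow is left untouched unless it stalls.

**Theorem 1** *In the setting of Section 2, start from any weights and put $M=3\sqrt d\,m$. Let $\eta\in(0,1]$ and an integer $N$ satisfy*

$$N\ge C\,|\mathcal V|\,\gamma^{-3}M\,nd\log\Theta,\qquad \eta N\le\frac1{100\sqrt d\,m^d}.$$

*Follow the $\sqrt{\text{NGD}}$ flow. At each of the times $1,\dots,N$, perform one round if the flow decreased the loss by less than $\delta$ over the preceding unit interval. Then all $\|w_i\|\le M$ at all times. With probability at least $1-e^{-N/8}$,*

$$L(t)\le\exp\Big(-\frac{\gamma^3(t-N)}{30M}\Big)\qquad\text{for all }t>N.$$

The two conditions are compatible for all small $\eta$, since the first depends only on $\log(1/\eta)$. For a fixed target, fixed $m$ and large $d$, one may take $\eta=(2m)^{-d}$ and $N=O(d^{5/2}\log d)$. All rounds together then move each layer by at most $8N2^{-d}$. The number of levels $|\mathcal V|$ is at most $2^n$, and equals $n+1$ for an orthogonal target.

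**Layer-restricted $\sqrt{\text{NGD}}$** A flow can be sped up by reparametrizing time, so we also count actual updates. Layer-restricted updates break the conservation law, and we replace it with a safeguard. Recall that $W=Y\Sigma X^\top$ has a *balanced factorization*, in which every layer carries $\Sigma^{1/d}$, padded with zeros, and the outer layers also carry $Y$ and $X^\top$. By (1), its layers have Frobenius norm at most $2\sqrt n\,m$.

**Theorem 2** *In the setting of Section 2, start from any weights. Fix $\eta\in(0,1]$ and a threshold $M_0\ge2\sqrt n\,m$, and put $M=2M_0$. Perform rounds repeatedly. If some $|w_i|$ exceeds $M_0$ after a round, replace the weights by any factorization of the same $W$ with all $|w_i|\le M_0$, for example the balanced one. Let $N$ be an integer with*

$$N\ge C\,\nu\,\frac{M}{\eta\gamma^3}\,nd\log\Theta,\qquad \nu=\min\Big\{|\mathcal V|,\ \frac{n^2(d+M/\eta)}{\gamma^4}\Big\}.$$

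*Then all $|w_i|\le M$ at all times. With probability at least $1-e^{-N/8}$, the loss after $t$ rounds satisfies*

$$L_t\le\exp\Big(-\frac{\eta\gamma^3(t-N)}{61M}\Big)\qquad\text{for all }t\ge N.$$

The number of rounds needed to reach loss $\varepsilon$ is thus polynomial in $d,n,M,1/\eta,1/\gamma$ and $\log(1/\varepsilon)$. With all other parameters fixed, $N=O(d^2)$. Both theorems are proved in S.I.3.

**Gaussian initialization** Let all hidden widths equal a fixed $k\ge n'$, and let all initial entries be independent $\mathcal N(0,1/k)$. Gaussian concentration gives $m=O(\sqrt{k+\log d})$ with probability at least $1-1/d$. For a fixed target, Theorems 1 and 2 then give time $\tilde O(d^{5/2})$ and $\tilde O(d^2)$ rounds.

For comparison, define the layer update with exponent $q$ by

$$w_i^+=w_i-\eta_iJ_i^\top K_i^{-1/q}(I+\eta_iK_i^{1-1/q})^{-1}\Delta.$$

**Theorem 3** *Fix $k$, the target, and $q\ne2$. There is $c>0$ such that, for all large $d$, the following holds with probability at least $1-1/d$ over this initialization.*

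*(i) If $2<q\le\infty$, then $\|W\|\le e^{-cd}$ throughout any combination of:*

- *at most $e^{cd}$ units of time of the flow (2);*
- *at most $e^{cd}$ rounds with exponent $q$ and $\eta\le1$;*
- *at most $e^{cd}$ square-root rounds with $\eta\le2^{-d}$;*
- *any number of replacements by the balanced factorization.*

*(ii) If $1\le q<2$, the initial speed of (2) is at least $e^{cd}$, and the first layer update has norm at least $\eta e^{cd}$.*

The proof (S.I.4) adapts the arguments of Shamir (2019) and Hu et al. (2020). Part (i) grants the weaker corrections the same implicit steps, randomization and rebalancing as above. The exponential separation therefore comes from the exponent.

## 5 CONCLUSION

For whitened inputs and full-rank targets, two randomized forms of $\sqrt{\text{NGD}}$ train a deep linear network in time polynomial in depth. Hidden layers as wide as the input and output suffice, and no special initialization is needed. The outer layers give an exponential rate between plateaus, and the unattenuated residual restores the rank needed to cross them. At Gaussian initialization, every other exponent has exponentially small or exponentially large updates.

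We have not shown that the flow converges from Gaussian initialization without the random rounds, nor that the safeguard in Theorem 2 can be omitted. The analysis assumes exact arithmetic. It does not cover simultaneous explicit steps, bottlenecks, rank-deficient targets or nonlinear activations.

# Supplemental Materials

For a map $W$, split its SVD as $W=Y_1\Sigma_1X_1^\top+Y_2\Sigma_2X_2^\top$, where $\Sigma_1$ contains the singular values greater than $\gamma/2$. Either block may be empty. Put

$$P=X_2X_2^\top,\qquad Q=I-Y_1Y_1^\top,\qquad\Delta_N=Q\Delta P,\qquad\Delta_T=\Delta-\Delta_N.$$

We repeatedly use

$$|\Delta_T|^2\le|Y_1^\top\Delta|^2+|\Delta X_1|^2,\qquad |\Delta x|\ge\tfrac\gamma2|x|\quad\text{whenever }Px=x.\tag{S.1}$$

The second inequality holds because $|W_*x|\ge\gamma|x|$ and $|Wx|\le\gamma|x|/2$.

## S.I.1 PLATEAU LEVELS: PROOF OF LEMMA 2

Write $\mathcal D=\mathcal D(W)$. From (S.1),

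$$|\Delta_T|^2\le2\mathcal D/\gamma,\qquad\operatorname{Tr}\Sigma_2\le4\mathcal D/\gamma^2.\tag{S.2}$$

Let $G=W_*^\top W_*=\sum_\alpha\lambda_\alpha E_\alpha$, with distinct eigenvalues $\lambda_\alpha\le1$ and spectral projections $E_\alpha$. We have

$$2L=|\Delta(I-P)|^2+\operatorname{Tr}(GP)-2\langle WP,W_*\rangle+|\Sigma_2|^2.$$

Both $|\langle WP,W_*\rangle|$ and $|\Sigma_2|^2$ are at most $\operatorname{Tr}\Sigma_2$. Hence$$|2L-\operatorname{Tr}(GP)|\le14\mathcal D/\gamma^2.\tag{S.3}$$

Next, $P$ almost commutes with $G$. Up to sign, $(I-Q)W_*P$ and $QW_*(I-P)$ are disjoint blocks of $\Delta_T$. Inserting $Q+(I-Q)$ between $W_*^\top$ and $W_*$ gives $|(I-P)GP|\le\sqrt2\,|\Delta_T|$. By the gap assumption,

$$\gamma^2\sum_{\alpha\ne\beta}|E_\alpha PE_\beta|^2\le|GP-PG|^2\le4|\Delta_T|^2\le8\mathcal D/\gamma.$$

Let $p\in[0,1]$ range over the eigenvalues of all the blocks $E_\alpha PE_\alpha$. Since $P^2=P$, the sum on the left equals $\sum p(1-p)$. Let $\ell_\alpha$ be the number of eigenvalues of block $\alpha$ that exceed $1/2$. As $\min(p,1-p)\le2p(1-p)$,

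$$\sum_\alpha|\operatorname{Tr}(E_\alpha P)-\ell_\alpha|\le16\mathcal D/\gamma^3.\tag{S.4}$$

Define $v(W)=\frac12\sum_\alpha\lambda_\alpha\ell_\alpha\in\mathcal V$. Equations (S.3) and (S.4) prove the lemma. ∎

For later use, the identity $\Delta+W_*P=\Delta(I-P)+WP$, together with (S.2) and $|\Sigma_2|^2\le\frac\gamma2\operatorname{Tr}\Sigma_2$, also gives

$$|\Delta+W_*P|\le2\sqrt{\mathcal D}/\gamma.\tag{S.5}$$

## S.I.2 RESTORING RANK: PROOF OF LEMMA 3

Note that $\Theta\ge128/\gamma$, and put $\epsilon=\Theta^{-4n}$. Call a map *nearly critical* if $|W^\top\Delta|\le\epsilon$ and $|\Delta W^\top|\le\epsilon$.

**Step 1: the residual at a nearly critical map.** By (S.1), such a map satisfies

$$\|WP\|\le2\epsilon/\gamma,\qquad|\Delta_T|\le3\epsilon/\gamma,\qquad\sigma_{\min}(\Delta_NX_2)\ge\frac\gamma2-\frac{3\epsilon}\gamma\ge\frac\gamma4.\tag{S.6}$$

**Step 2: each layer is nonsingular on the learned modes.** Fix a layer, drop its index, and write $W=a\tilde wb$. The columns of $Y_1$ lie in the range of $a$, and those of $X_1$ lie in the range of $b$. With $\dagger$ denoting the pseudo-inverse,

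$$Y_1^\top\tilde wX_1=Y_1^\top a^\dagger Wb^\dagger X_1=(Y_1^\top a^\dagger Y_1)\,\Sigma_1\,(X_1^\top b^\dagger X_1)+(a^\dagger Y_1)^\top WP\,(b^\dagger X_1).$$

Since $a$ and $b$ are positive semidefinite, $Y_1^\top a^\dagger Y_1\succeq I/\|a\|$ and $X_1^\top b^\dagger X_1\succeq I/\|b\|$. The smallest singular value of the first term is thus at least $\gamma/(2M^{d-1})\ge2/\Theta$.

For the second term, $a^\dagger Y_1=a^\dagger a\,\tilde wbX_1\Sigma_1^{-1}$ has norm at most $2M\|b\|/\gamma$. Likewise $\|b^\dagger X_1\|\le2M\|a\|/\gamma$. By (S.6), that term has norm at most $8\epsilon M^{d+1}/\gamma^3\le\epsilon\Theta^3\le1/\Theta$. Hence

$$\sigma_{\min}(Y_1^\top\tilde wX_1)\ge1/\Theta.\tag{S.7}$$

**Step 3: a random step gives the layer full rank.** Let $r$ be the size of $\Sigma_1$. Let the $n-r$ columns of $Z$ be an orthonormal basis of the range of $\Delta_N$. They are orthogonal to $Y_1$. Consider the $n\times n$ matrix

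$$F(x)=[Y_1\ Z]^\top(\tilde w-x\Delta_N)[X_1\ X_2].$$

Only its lower right block depends on $x$. By (S.6) and (S.7), $\det F(x)$ has degree $n-r$, and its leading coefficient has magnitude at least $\Theta^{-r}(\gamma/4)^{n-r}$.

Call a step *unlucky* if it starts at a nearly critical map and $\eta_i$ falls within $\eta/(4nd)$ of a complex root of this polynomial. The polynomial is determined before $\eta_i$ is drawn. Conditionally on the past, a step is therefore unlucky with probability at most $1/(2d)$.

For any other step from a nearly critical map,

$$|\det F(\eta_i)|\ge\Theta^{-r}\Big(\frac{\gamma\eta}{16nd}\Big)^{n-r}\ge\Theta^{-n}.$$

Also $\|\Delta_N\|\le3/2$, so $\|F(\eta_i)\|\le M+3\le\Theta$. It follows that $\sigma_{\min}(\tilde w-\eta_i\Delta_N)\ge\Theta^{1-2n}$.

Suppose in addition that $|\Delta^+-\Delta|\le\epsilon$. By (9) and (S.6), $\tilde w^+$ differs from $\tilde w-\eta_i\Delta_N$ by at most $8\epsilon/\gamma\le\Theta^{-2n}$. Thus $\sigma_{\min}(\tilde w^+)\ge\Theta^{-2n}$. Since $U_iw_i^+B_i=\tilde w^+b_i$,

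$$\sigma_{\min}(w_i^+B_i)\ge\Theta^{-2n}\sigma_{\min}(B_i).\tag{S.8}$$

**Step 4: a whole round.** With probability at least $1/2$, no step of the second pass is unlucky. Suppose this happens and yet $u<\delta$.

By (8), $\mathcal D(W_{\rm mid})\le\Theta\delta\le1$. This forces $\|W_{\rm mid}\|\le2$, since a singular value above $2$ would contribute more than $1$ to $\mathcal D$. At the midpoint, both $|W^\top\Delta|$ and $|\Delta W^\top|$ are therefore at most $2\sqrt{\Theta\delta}$.

By (7) and Cauchy–Schwarz, every map in the second pass lies within $\sqrt{2d\delta}\le\sqrt{\Theta\delta}$ of $W_{\rm mid}$. These maps have $\|\Delta\|\le4$, so they satisfy

$$|W^\top\Delta|,\ |\Delta W^\top|\le(2+4+2)\sqrt{\Theta\delta}\le\epsilon.$$

The last inequality uses $\delta\le\Theta^{-10n}$. Each step also has $|\Delta^+-\Delta|\le\sqrt{2\delta}\le\epsilon$.

Hence (S.8) applies to layers $1,\dots,d-1$ of the second pass. Starting from $B_1=I$, it gives $b_d\succeq\Theta^{-2n(d-1)}I$ at the last step. After that step, $|\Delta^+|^2\ge\gamma^2/2-2\delta\ge\gamma^2/4$. By (7), the last step alone decreases the loss by at least

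$$\eta\,\Theta^{-2n(d-1)}\gamma^2/4\ge\Theta^{-2nd}>\delta,$$

a contradiction. ∎

## S.I.3 TRAINING TIME: PROOFS OF THEOREMS 1 AND 2

**A counting bound** Let $L_t$ be the loss after $t$ stages of training, and put $u_t=L_t-L_{t+1}\ge0$. Suppose that on every sample path there are numbers $v_t$, taking at most $\nu'$ distinct values, with

$$|L_t-v_t|\le\kappa u_t.\tag{S.9}$$

Call a stage *productive* if $u_t\ge\delta$. A productive stage with $v_t=v$ satisfies

$$\int_{L_{t+1}}^{L_t}\frac{ds}{|s-v|+\delta}\ge\frac1{\kappa+2}.$$

Since $L_0\le\Theta^2$, the same integral over $[0,L_0]$ is at most $2\log(1+L_0/\delta)\le14nd\log\Theta$. The number of productive stages is therefore at most

$$N_1=14\,\nu'(\kappa+2)\,nd\log\Theta.$$

Suppose also that, conditionally on the past, each stage is productive or ends with $L<\gamma^2/4$ with probability at least $1/2$. If $L_N\ge\gamma^2/4$, this event occurred at most $N_1$ times in $N$ stages. For $N\ge4N_1$, the Azuma–Hoeffding inequality gives

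$$\Pr(L_N\ge\gamma^2/4)\le e^{-N/8}.\tag{S.10}$$

Finally, every nonzero element of $\mathcal V$ is at least $\gamma^2/2$. Thus

$$L<\gamma^2/4\quad\Longrightarrow\quad\operatorname{dist}(L,\mathcal V)=L.\tag{S.11}$$

**Proof of Theorem 1** Initially $\|C_i\|\le m^2$. As long as all $\|C_i\|\le2m^2$, Lemma 1 and (1) give $\|w_i\|\le2\sqrt d\,m$. A round moves each layer by at most $8\eta m^d\le1$, so all $\|w_i\|\le M$ during it. It changes each $C_i$ by at most $32M\eta m^d\le m/N$ in norm. There are at most $N$ rounds, and the flow conserves $C_i$. By induction, $\|C_i\|\le2m^2$ and $\|w_i\|\le M$ at all times.

Let a stage be one unit of flow followed by its round, if there is one. By (6), some time in that unit interval has $\mathcal D\le2Mu_t$. Lemma 2, applied at that time, gives (S.9) with $\kappa=31M/\gamma^3$ and $\nu'=|\mathcal V|$.

A stage without a round is productive by definition. In any other stage, either the loss is already below $\gamma^2/4$ when the round begins, or Lemma 3 applies. Hence (S.10) holds.

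After time $N$ there are no more rounds. On the event $L_N<\gamma^2/4$, equation (6), Lemma 2 and (S.11) give $\dot L\le-\gamma^3L/(30M)$. ∎

**Proof of Theorem 2** By (9), during each round $|w_i|\le M_0+4\eta\sqrt n\le M$. Let a stage be one round, and let $v_t$ be the level of its midpoint. Equation (8) and Lemma 2 give

$$|L_t-v_t|\le\kappa_0u_t,\qquad\kappa_0=\frac{61M}{\eta\gamma^3}.\tag{S.12}$$

We now show that only polynomially many levels are visited. If $L_t\ge n$, then $v_t\le n/2$ implies $L_t\le2\kappa_0u_t$. Reassign $v_t=0$ for these rounds, so that (S.9) holds with $\kappa=2\kappa_0$. For the remaining rounds, put

$$\Gamma=d+M/\eta,\qquad u_*=\frac{\gamma^4}{1000\,n\Gamma},$$

and call a round *quiet* if $u_t\le u_*$. At most $n/u_*$ of the remaining rounds are not quiet.

We claim that consecutive quiet rounds have the same level. Mark quantities at the second midpoint with a prime. The midpoints are $2d$ steps apart, and rebalancing does not change the map. So (7) and (8) give

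$$|\Delta-\Delta'|\le\sqrt{8du_*}\le3\sqrt{\Gamma u_*},\qquad\mathcal D,\mathcal D'\le4\Gamma u_*.$$

By (S.5) and $\sigma_{\min}(W_*)\ge\gamma$, we obtain $|P-P'|\le11\sqrt{\Gamma u_*}/\gamma^2$. Then (S.4) gives, for every $\alpha$,

$$|\ell_\alpha-\ell_\alpha'|\le\sqrt n\,|P-P'|+\frac{16(\mathcal D+\mathcal D')}{\gamma^3}\le\frac{11}{\sqrt{1000}}+\frac{128}{1000}<1.$$

These integers are therefore equal, which proves the claim.

The quiet rounds form at most $n/u_*+1$ consecutive runs. The $v_t$ thus take at most $\min\{|\mathcal V|,\,2n/u_*+2\}=O(\nu)$ values. Together with Lemma 3, this gives (S.10). On the event $L_N<\gamma^2/4$, equations (S.11) and (S.12) yield $L_{t+1}\le(1-1/\kappa_0)L_t$ for all $t\ge N$. ∎

## S.I.4 OTHER EXPONENTS: PROOF OF THEOREM 3

Let $\mu=\mathbb E\sqrt{\chi_k^2/k}$, which is less than $1$ by Jensen's inequality. View $w_1$ and $w_d$ as submatrices of $k\times k$ Gaussian matrices. By rotation invariance, each column of a product of $\ell$ consecutive layers has expected norm at most $\mu^\ell$. The product therefore has expected operator norm at most $k\mu^\ell$.

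Put $R=kd^3$. By Markov's inequality and a union bound, with probability at least $1-1/d$ every such product has norm at most $R\mu^\ell$. We work on this event.

If each layer moves by at most $r_0=(\sqrt\mu-\mu)/R$ in operator norm, expanding a product of $\ell$ layers bounds its norm by

$$\sum_{j=0}^{\ell}\binom\ell jR^{j+1}r_0^{\,j}\mu^{\ell-j}=R\mu^{\ell/2}.$$

Call this neighborhood $\mathcal R_1$, and let $\mathcal R_2$ be the set where all $\|w_i\|\le\mu^{1/4}$. On their union, for large $d$,

$$\|W\|\le R\mu^{d/4},\qquad \|J_i\|\le\|J\|\le\zeta:=\sqrt d\,R^2\mu^{(d-1)/4}<1,\qquad \gamma/2\le|\Delta|\le2\sqrt n.$$

**Part (i)** For large $d$, rebalancing a point of $\mathcal R_1$ gives $\max_i\|w_i\|\le R^{1/d}\mu^{1/2}\le\mu^{1/3}$. Rebalancing never increases $\max_i\|w_i\|$. To leave $\mathcal R_1\cup\mathcal R_2$, the other operations must therefore accumulate a movement of at least $\min\{r_0,\ \mu^{1/4}-\mu^{1/3}\}$, which is inverse polynomial in $d$.

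Inside this set, the flow has speed at most $2\sqrt n\,\zeta^{1-2/q}$. A layer update with exponent $q$ has norm at most $4\sqrt n\,\zeta^{1-2/q}$. A permitted square-root update has norm at most $4\sqrt n\,2^{-d}$. All three are exponentially small in $d$, so the claim follows for small enough $c$.

**Part (ii)** At initialization, $J$ and $J_1$ are onto almost surely. Since $1-2/q<0$, the initial speed is

$$|K^{1/2-1/q}\Delta|\ge\zeta^{1-2/q}\,\gamma/2.$$

Because $\|\eta_1K_1^{1-1/q}\|\le2$, the first layer update likewise has norm at least $\eta\,\zeta^{1-2/q}\gamma/6$. The factor $\zeta^{1-2/q}$ grows exponentially in $d$. ∎
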